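\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Exp}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\rmP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\p}{\partial}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\title{The Running Maximum: One lemma for reparameterized gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theorem of Dillon and Langmore states that, under a Lipschitz condition,
the gradient of a sample mean is an unbiased and strongly consistent estimate
of the gradient of an expectation. Its usual proof quotes dominated
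convergence and the strong law of large numbers, and both of these are special
cases of the theorem. We give a proof that quotes neither. One inequality for
the running maximum of a random walk, applied to difference quotients, yields
consistency directly. Unbiasedness follows because a sequence has only one
limit.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Let $Y=F(X;\lambda)$, where the law of $X$ does not depend on $\lambda\in\R$.
For a loss $\varphi$, put $f(x,\lambda):=\varphi(F(x;\lambda))$. The expected
loss and its estimate from independent copies $X_1,X_2,\ldots$ of $X$ are
\begin{align}
  \label{align:estimator}
  m(\lambda):=\Exp{f(X,\lambda)},\qquad
  S_K(\lambda):=\frac1K\sum_{k=1}^K f(X_k,\lambda).
\end{align}
The \emph{reparameterized gradient estimator} of $m'(\lambda)$ is
$\p_\lambda S_K$.

For example, let $X$ be standard Normal and $f(x,\lambda)=|x-\lambda|$. Then
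$\p_\lambda S_K$ is the average of the signs of $\lambda-X_k$, and
$m'(\lambda)=2\rmP[X<\lambda]-1$. Every sample path has a corner, but a fixed
$\lambda$ almost surely misses it.

Dillon and Langmore \cite[Theorem 4.1]{dillon-langmore} show that
$\p_\lambda S_K$ is unbiased and strongly consistent when $f$ is Lipschitz in
$\lambda$ with an integrable constant. As they note, conditions of this kind
are well known; see \cite{glasserman,lecuyer} and the survey \cite{mohamed}.
The proof has two stages. Dominated convergence gives unbiasedness, and the
strong law then gives consistency. Fubini's theorem can replace the first
stage \cite{liu}, but it reaches only almost every $\lambda$. For the second
stage there are several short proofs
\cite{chin,curien,diskin-kireeva,etemadi,fitzsimmons,steele}. The closest to
ours use Garsia's recursion for the maximum of partial sums \cite{garsia}, in
particular Fitzsimmons' proof of the strong law \cite{fitzsimmons} and the
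proof of Birkhoff's theorem in Katok and Hasselblatt \cite{katok-hasselblatt}.

Our contribution is to remove the first stage. We borrow Garsia's recursion
and, as in \cite{katok-hasselblatt}, integrate it over the event that the walk
is unbounded. The step we have not seen elsewhere is to let the increments of
the walk change with its length, and to take them to be difference quotients.
These have known means, so the recursion compares $\p_\lambda S_K$ directly
with the difference quotients of $m$. No separate exchange of derivative and
expectation is needed.

The simplification concerns the complete proof. A reader who takes dominated
convergence and the strong law as given already has an argument of a few
lines, and we do not claim to shorten those lines. However, those two
citations hold all the difficulty (proposition~\ref{proposition:contains}),
and here one short argument does the work of both.

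Section~\ref{section:trick} proves the lemma and
section~\ref{section:gradients} deduces the theorem. These two sections are
the whole proof. Section~\ref{section:qc} returns to the quadrature compounds
of \cite{dillon-langmore}, and section~\ref{section:comparison} compares our
proof with earlier ones.

\section{The Running Maximum ``Trick''}
\label{section:trick}

Throughout, $X,X_1,X_2,\ldots$ are i.i.d.\ with values in a measurable space
$\calX$, functions on $\calX$ are real valued and measurable, and
$a^+:=\max(a,0)$.

We use one fact about integrable variables $\xi\geq0$, namely that
$\Exp{(\xi-t)^+}\to0$ as $t\to\infty$. This comes from the definition of
expectation: some simple variable $0\leq s\leq\xi$ makes $\Exp{\xi-s}$ as
small as we like, and $(\xi-t)^+\leq\xi-s$ once $t\geq\max s$.

\begin{lemma}
  \label{lemma:main}
  Suppose $g_n(X)\to g(X)$ almost surely, and $|g_n|\leq L$ with
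  $\Exp{L(X)}<\infty$. Then, almost surely, both limits below exist and
  \begin{align*}
    \lim_{K\to\infty}\frac1K\sum_{k=1}^K g(X_k)=\lim_{n\to\infty}\Exp{g_n(X)}.
  \end{align*}
\end{lemma}

\begin{proof}
  Let $T_K:=g(X_1)+\cdots+g(X_K)$ and $A:=\{\sup_K T_K=\infty\}$. Deleting the
  first summand does not change $A$, so $A$ is independent of $X_1$. For each
  $n$, consider the running maximum and its shift,
  \begin{align*}
    M_n:=\max_{0\leq j\leq n}\sum_{k=1}^{j}g_n(X_k),\qquad
    M_n':=\max_{0\leq j\leq n}\sum_{k=1}^{j}g_n(X_{k+1}).
  \end{align*}
  Both are non-negative and integrable. Splitting off the first summand gives
  $M_n\leq\max(0,\,g_n(X_1)+M_n')$. Hence, for any $t>0$,
  \begin{align*}
    M_n-M_n'
    &\leq g_n(X_1)+(L(X_1)-M_n')^+\\
    &\leq g_n(X_1)+(L(X_1)-t)^+ + t\,\one_{\{M_n'<t\}}.
  \end{align*}
  Integrate this over $A$. The left side contributes zero, because
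  $M_n\one_A$ and $M_n'\one_A$ are the same function of $(X_1,X_2,\ldots)$ and
  of $(X_2,X_3,\ldots)$, respectively. Thus
  \begin{align}
    \label{align:key}
    0\leq\rmP[A]\,\Exp{g_n(X)}+\Exp{(L(X)-t)^+}+t\,\rmP[A\cap\{M_n'<t\}].
  \end{align}
  Almost surely $\liminf_n M_n'\geq T_K-T_1$ for every $K$, so $M_n'\to\infty$
  almost surely on $A$, and the last term tends to zero with $n$. Letting
  $n\to\infty$ and then $t\to\infty$, we see that $\liminf_n\Exp{g_n(X)}<0$
  forces $\rmP[A]=0$.

  Apply this to $g_n-c$ and $g-c$, for each rational
  $c>\liminf_n\Exp{g_n(X)}$. Almost surely $T_K-cK$ is bounded above for all
  such $c$, which gives the first inequality in
  \begin{align*}
    \limsup_K\frac{T_K}{K}\leq\liminf_n\Exp{g_n(X)}
    \leq\limsup_n\Exp{g_n(X)}\leq\liminf_K\frac{T_K}{K}.
  \end{align*}
  The last inequality is the first one applied to $-g_n$ and $-g$. So all four
  quantities are equal.
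\end{proof}

\section{Reparameterized Gradient Estimators}
\label{section:gradients}

We first recall the hypothesis of \cite{dillon-langmore}, and name the
parameters at which the estimator is defined.

\begin{definition}
  A function $f:\calX\times\R\to\R$, measurable in $x$, is
  \emph{$L(x)$-Lipschitz} if $\Exp{L(X)}<\infty$ and
  \begin{align*}
    |f(x,\lambda+h)-f(x,\lambda)|\leq L(x)\,|h|
    \quad\mbox{for all }x,\lambda,h.
  \end{align*}
  We call $\lambda$ \emph{regular} if $f(X,\cdot)$ is almost surely
  differentiable at $\lambda$.
\end{definition}

Regularity says exactly that $\p_\lambda S_1$ exists almost surely, so any
assertion about the estimator presupposes it. It is left implicit in
\cite{dillon-langmore}. It can fail at individual points: for
$f(x,\lambda)=x+|\lambda|$, neither $S_K$ nor $m$ has a derivative at zero.

\begin{theorem}[Dillon and Langmore]
  \label{theorem:main}
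  Let $f=\varphi\circ F$ be $L(x)$-Lipschitz, with
  $\Exp{|f(X,\lambda)|}<\infty$ for one, and hence every, $\lambda$. Define
  $m$ and $S_K$ by \eqref{align:estimator}. Then for every $\lambda$,
  \begin{align*}
    \Exp{S_K}=m(\lambda),\qquad S_K\to m(\lambda)\quad\mbox{almost surely}.
  \end{align*}
  At every regular $\lambda$, the function $m$ is differentiable, and
  \begin{align*}
    \Exp{\p_\lambda S_K}=m'(\lambda),\qquad
    \p_\lambda S_K\to m'(\lambda)\quad\mbox{almost surely}.
  \end{align*}
\end{theorem}

\begin{proof}
  The first two claims follow from linearity and from lemma~\ref{lemma:main}
  for the constant sequence $g_n=f(\cdot,\lambda)$, dominated by
  $|f(\cdot,\lambda)|$.

  Let $\lambda$ be regular, and set $g:=\p_\lambda f(\cdot,\lambda)$ where this
  exists and $g:=0$ elsewhere. Then $|g|\leq L$ and
  $\p_\lambda S_K=K^{-1}\sum_{k\leq K}g(X_k)$ almost surely. Given nonzero
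  $h_n\to0$, apply the lemma once with $g_n=g$ and once with
  $g_n=(f(\cdot,\lambda+h_n)-f(\cdot,\lambda))/h_n$. Almost surely,
  \begin{align*}
    \Exp{g(X)}=\lim_{K\to\infty}\p_\lambda S_K
    =\lim_{n\to\infty}\frac{m(\lambda+h_n)-m(\lambda)}{h_n}.
  \end{align*}
  The outer terms are not random and $(h_n)$ is arbitrary, so $m'(\lambda)$
  exists and equals $\Exp{g(X)}$. By linearity this is
  $\Exp{\p_\lambda S_K}$.
\end{proof}

\begin{remark*}
  In \cite{dillon-langmore} the derivative is introduced as an almost
  everywhere defined function of $\lambda$, by quoting Lebesgue's theorem that
  a Lipschitz function on $\R$ is differentiable almost everywhere
  \cite{folland}. Theorem~\ref{theorem:main} covers this reading too, since
  almost every $\lambda$ is regular. Indeed, $f$ is measurable in $x$ and
  continuous in $\lambda$, hence jointly measurable. The set of $(x,\lambda)$
  where $\p_\lambda f$ fails to exist is measurable, since it can be described
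  using rational $h$. Its section at each $x$ is Lebesgue null, so by Tonelli's
  theorem its section at almost every $\lambda$ has probability zero. This
  remark is not used in the proof above.
\end{remark*}

\section{Quadrature Compounds}
\label{section:qc}

A quadrature compound replaces $p(x)=\int p(x\,|\,z)p(z)\,dz$ by
$q_N(x)=\sum_n w_n\,p(x\,|\,z_n)$. In the reparameterizable case, a sample is
a function of a categorical index, whose weights are free of $\lambda$, and an
independent continuous variable. This pair has no Lebesgue density. The
statement in \cite{dillon-langmore} assumes a density, but
theorem~\ref{theorem:main} does not, so it applies to the pair directly.

The remaining results of \cite{dillon-langmore}, Propositions 6.1--6.3, concern
the convergence of $q_N$. They are independent of the theorem, and we record
brief proofs for completeness. Below, $Z\sim p(z)$, $\gamma(z):=p(x\,|\,z)$,
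$w_n=1/N$, and $\|\cdot\|$ is the supremum norm.

\subsection{Quantile midpoints}

\begin{proposition}
  Let $p(z)$ be a density on a bounded interval, with $p\geq b>0$ and with
  $p,p',\gamma,\gamma',\gamma''$ bounded. Let $z_n$ be the midpoint and
  $\ell_n$ the length of the $n$th of its $N$ quantile intervals. With
  $C:=(\|\gamma''\|\|p\|+2\|\gamma'\|\|p'\|)/24$,
  \begin{align*}
    |p(x)-q_N(x)|\leq C\sum_{n=1}^N\ell_n^3\leq\frac{C}{b^3N^2}.
  \end{align*}
\end{proposition}

\begin{proof}
  Fold the $n$th interval about $z_n$, writing subscripts $\pm$ and $0$ for
  values at $z_n\pm t$ and $z_n$. Its contribution to the error is the
  integral over $0<t<\ell_n/2$ of
  \begin{align*}
    (\gamma_+-\gamma_0)p_++(\gamma_--\gamma_0)p_-
    =(\gamma_+-2\gamma_0+\gamma_-)p_++(\gamma_0-\gamma_-)(p_+-p_-).
  \end{align*}
  This is at most $24Ct^2$ in absolute value, so the contribution is at most
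  $C\ell_n^3$. Finally, $b\ell_n\leq1/N$.
\end{proof}

\subsection{Cells of equal probability}

\begin{proposition}
  For each $N$, partition a metric space into $N$ cells of probability $1/N$,
  and choose a node $z_n$ in each. Let $d_N$ be the diameter of the cell
  containing $Z$.
  \begin{enumerate}
    \item[(a)] If $d_N\to0$ in probability and $\gamma$ is bounded and
      uniformly continuous, then $q_N(x)\to p(x)$.
    \item[(b)] Let $Z=\Psi(U)$, where $\Psi$ is continuous and injective (for
      instance the softmax map of \cite{dillon-langmore}) and $U\in\R^r$ has
      i.i.d.\ components with continuous distribution function $G$. If the
      cells are the images of the $N=J^r$ products of $J$-quantile intervals
      of $G$, then $d_N\to0$ almost surely.
  \end{enumerate}
\end{proposition}

\begin{proof}
  Part (a) is the argument of \cite{dillon-langmore} written with random
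  variables. If $Z_N$ is the node of the cell containing $Z$, then
  $q_N(x)=\Exp{\gamma(Z_N)}$. With $\omega$ the modulus of continuity of
  $\gamma$, the error is at most $\omega(D)+2\|\gamma\|\rmP[d_N>D]$. Let
  $N\to\infty$ and then $D\to0$.

  For (b), the maximal nondegenerate intervals on which $G$ is constant are
  countably many and have probability zero. So almost surely each component
  $u$ of $U$ satisfies $G(u-\eta)<G(u)<G(u+\eta)$ for all $\eta>0$. Once $1/J$
  is smaller than both gaps, the quantile interval containing $u$ lies in
  $(u-\eta,u+\eta)$. Hence the box containing $U$ shrinks to $U$, and by
  continuity its image shrinks to $Z$.
\end{proof}

\section{Comparison of Different Proofs}
\label{section:comparison}

\subsection{What the theorem contains}

The next proposition explains why we count the two classical results as part
of the proof in \cite{dillon-langmore}. Any proof of the theorem also proves
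them.

\begin{proposition}
  \label{proposition:contains}
  Theorem~\ref{theorem:main} includes as special cases the strong law for
  integrable i.i.d.\ variables, and the dominated convergence theorem for
  functions of $X$.
\end{proposition}

\begin{proof}
  For the strong law, let $X$ be uniform on $(0,1)$, let $Q$ be the quantile
  function of an integrable law, and take $f(x,\lambda)=\lambda Q(x)$.

  For dominated convergence, suppose $|g_n|\leq L$ for $n\geq0$, with $L(X)$
  integrable, and $g_n(X)\to g(X)$ almost surely. Let $f(x,\cdot)$ be the odd
  function that equals $2^{-n}g_n(x)$ at $2^{-n}$, is affine between
  consecutive such points, and is constant on $[1,\infty)$. Its slopes are
  $2g_n-g_{n+1}$ or zero, so $f$ is $3L(x)$-Lipschitz. For
  $2^{-n-1}\leq|h|\leq2^{-n}$, the ratio $f(x,h)/h$ lies between $g_n(x)$ and
  $g_{n+1}(x)$. Thus zero is regular, with derivative $g(X)$, and the theorem
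  gives $\Exp{g_n(X)}=2^nm(2^{-n})\to m'(0)=\Exp{g(X)}$.
\end{proof}

\subsection{What each proof uses}

A complete two-stage proof consists of a proof of dominated convergence, a
proof of the strong law, and the lines joining them.
Table~\ref{table:comparison} lists what is needed for several choices of the
second part.

\begin{table}[h!]
  \centering
  \begin{tabular}{|p{0.25\textwidth}||p{0.18\textwidth}|p{0.41\textwidth}|}
    \hline
    Strong law from & Unbiasedness & Consistency\\
    \hline\hline
    Etemadi \cite{etemadi} & dominated convergence &
      truncation, Chebyshev, Borel--Cantelli, geometric subsequences\\
    \hline
    Curien \cite{curien} & dominated convergence &
      truncation, time reversal, optional sampling, monotone convergence\\
    \hline
    Fitzsimmons \cite{fitzsimmons} & dominated convergence &
      Garsia's recursion, monotone convergence, zero--one law\\
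    \hline
    Katok and Hasselblatt \cite{katok-hasselblatt} & dominated convergence &
      Garsia's recursion, dominated convergence, conditional expectation,
      ergodicity\\
    \hline\hline
    This paper & uniqueness of limits &
      Garsia's recursion, in the form \eqref{align:key}\\
    \hline
  \end{tabular}
  \caption{Ingredients of complete proofs of theorem~\ref{theorem:main}, beyond
  the elementary properties of probability and expectation.}
  \label{table:comparison}
\end{table}

We have not made a step-by-step comparison with
\cite{chin,diskin-kireeva,steele}. These also prove the strong law, and so
supply one of the two stages.

The statement of lemma~\ref{lemma:main} is not new, since it follows from the
two classical results. For a constant sequence $g_n=g$, its proof is the
argument of \cite{katok-hasselblatt}, with the independence of $A$ and $X_1$
in place of conditioning and ergodicity. The split at level $t$ is the usual
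uniform integrability estimate. The saving comes from the fact that this
argument tolerates a varying $g_n$ at no extra cost. It needs only that $M_n'$
diverges on $A$, and pointwise convergence of $g_n$ ensures this. The single
passage to the limit in \eqref{align:key} therefore gives differentiability of
$m$, unbiasedness and consistency together.

\end{document}
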